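# Interior asymptotics and pointwise limits of the exact minimax estimator of a constrained Poisson vector

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – The mean $\sigma$ of $p$ independent Poisson counts is known to lie in $mT$, and the loss is $\sum\sigma_i^{-1}(d_i-\sigma_i)^2$. Let $T\subset\mathbb R^p_+$ be a bounded domain that contains the origin and has a Lipschitz polydisc transform. The minimax risk is known to second order as $m\to\infty$. We describe the *exact* minimax estimator. On $mK$, for compact $K\subset T$, it agrees up to any prescribed power of $1/m$ with the Bayes rule of a smooth prior, and its risk is constant to the same accuracy. It converges pointwise to the maximum likelihood estimator, which is inadmissible for $p\ge2$. Second order optimality does not determine this limit: for $p\ge2$, every minimax estimator on $\mathbb R^p_+$ is a pointwise limit of second order minimax estimators. The shape of the constraints also matters: for $p\ge3$, there are connected compact sets increasing to $\mathbb R^p_+$ whose exact minimax estimators do not converge to the maximum likelihood estimator.

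*Key words:* Polydisc transform, least favorable prior, local limit theorem, equalizer rule, Stein effect.

*Classification A.M.S.:* 62C20, 62F10, 62F12.

## 1. INTRODUCTION

Let $X_1,\dots,X_p$ be independent Poisson counts with mean vector $\sigma$, to be estimated under the information normalised loss
$$L(d,\sigma)=\sum_{i=1}^p\sigma_i^{-1}(d_i-\sigma_i)^2 .$$
Write $R(\delta,\sigma)$ for the risk, and $\rho(S)$ for the minimax risk when $\sigma\in S$. This paper asks what the exact minimax estimator $\delta_m$ for $S=mT$ does at a given observation when $m$ is large.

Levit (1980, 1982), Berkhin and Levit (1980) and Bickel (1981) related second order minimax risks to Dirichlet eigenvalues in Gaussian and asymptotically Gaussian problems. The Poisson theory is due to Johnstone and MacGibbon (1992, 1993). We refer to the second of these papers as JM. It uses the polydisc transform
$$\tau(\omega)=(\omega_1^2+\omega_2^2,\dots,\omega_{2p-1}^2+\omega_{2p}^2),\qquad \Omega=\tau^{-1}(T)\subset\mathbb R^{2p}.$$
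Let $\lambda=\lambda(\Omega)$ and $u$ be the principal Dirichlet eigenvalue and eigenfunction of $-\Delta$ on $\Omega$. Under boundary conditions, JM prove that
$$\rho(mT)=p-\lambda/m+o(1/m),\tag{1}$$
and that the rescaled least favorable priors converge weakly to the density $f_0=u^2$. They also construct *second order minimax* estimators, that is, estimators with maximum risk $\rho(mT)+o(1/m)$.

These results do not identify $\delta_m(x)$. Exact minimax rules are available for small parameter sets (Casella and Strawderman, 1981; Johnstone and MacGibbon, 1992). For larger ones they are computed numerically; see Montiel Olea and Zubova (2026) for the normal mean. We know of no earlier pointwise asymptotics for $\delta_m$.

If $0\in T$, every pointwise limit of $\delta_m$ is minimax on $\mathbb R^p_+$. For $p\ge2$ there are many such estimators, since $X$ is minimax and is dominated by the rule of Clevenson and Zidek (1975),
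$$\delta_{CZ}(x)=\Big(1-\frac{p-1}{\sum x_i+p-1}\Big)x .$$
Corollary 7 of JM suggests that a limit of this shrinkage type should appear. We shall see that it does not.

The paper has three aims.

(1) To prove a local limit theorem for least favorable priors, with an error smaller than any prescribed power of $1/m$. It gives, uniformly for $x/m$ in compact subsets of $T$,
$$\delta_{m,i}(x)=x_i\big\{1+m^{-1}D_i\log f_0(x/m)+o(m^{-1})\big\}.\tag{2}$$
In particular $\delta_m(x)\to x$ when $0\in T$.

(2) To find all pointwise limits of second order minimax estimators. For $p\ge2$ and $0\in T$, they are exactly the minimax estimators on $\mathbb R^p_+$.

(3) To show that, for $p\ge3$, the convergence to $x$ can fail along increasing sets that are not dilates of one domain.

Section 2 contains risk identities and facts about smooth priors. Section 3 states the results and reduces the first of them to an iteration. Section 4 proves the energy inequality that drives the iteration, and Section 5 states its remaining steps. The deferred proofs are in Section 6.

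HEURISTICS. – This paragraph is informal. Formula (1) controls the difference between $\delta_m$ and the eigenfunction rule only in mean square, and only to order $o(1/m)$. A single observation has marginal probability of order $m^{-p}$, so an estimate to much higher order is needed.

We use the fact that the slack $\rho(mT)-R(\delta_m,\cdot)$ is nonnegative and vanishes on the support of the least favorable prior. Suppose the least favorable marginal is locally within $\varepsilon$ of the marginal of a smooth prior. Integrating the slack against the difference of the two priors shows that its relative size is only $\varepsilon^2$. The error therefore nearly solves a linear equation, which the polydisc transform makes uniformly elliptic. Solutions of that equation are smooth and can be absorbed into the smooth prior. This reduces $\varepsilon$ by a power of $m$, and the step can be repeated.

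The pattern, a Caccioppoli inequality followed by comparison with a linear equation, comes from elliptic regularity theory (see Giaquinta, 1983). The main obstacle here is that localising a prior does not commute with taking its marginal. Lemma 7 handles this.

*Notation.* – For vectors in $\mathbb R^p$, $|x|=\sum|x_i|$. The Poisson probabilities are $p_\sigma(x)$, the unit vectors are $e_i$, and $\nabla_iF(x)=F(x+e_i)-F(x)$. We write $D_i=\partial/\partial\tau_i$. The operators grad, div and $\Delta$ act in $\omega$. Open sets and relative compactness ($\Subset$) in $\mathbb R^p_+$ refer to the relative topology. An estimate holds *locally in* $U$ if it holds on every open $V\Subset U$. Put
$$\langle F\rangle_U=m^{-p}\sum_{x\in mU\cap\mathbb Z^p_+}F(x).$$
We write $A\prec B$ if, for all $\epsilon,N>0$, we have $|A|\le m^\epsilon B+m^{-N}$ for large $m$. A quantity $A\prec0$ is *negligible*.

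*Definitions.* – (i) Throughout, $T\subset\mathbb R^p_+$ is bounded, open and connected, it meets every face $\{\tau_i=0\}$, and $\Omega$ has Lipschitz boundary.

(ii) Estimators satisfy $\delta_i(x)=0$ when $x_i=0$. In the minimax problems of Section 3, any other estimator has infinite maximum risk.

(iii) Lebesgue measure on $\mathbb R^{2p}$ is scaled so that its image under $\tau$ is $d\tau$. Functions $g$ of $\tau$ are identified with functions of $\omega$ invariant under rotation of each coordinate pair. Then
$$|\operatorname{grad}g|^2=4\sum\tau_i(D_ig)^2,\qquad \Delta g=4\sum D_i(\tau_iD_ig).$$
Local $C^{2k}$ bounds in $\omega$ give local $C^k$ bounds in $\tau$, up to the faces (Whitney, 1943). We take $u>0$ and $\int u^2=1$, so that $f_0=u^2$ is a smooth positive probability density on $T$.

## 2. RISK IDENTITIES AND SMOOTH PRIORS

Describe an estimator by
$$d_i(x)=\delta_i(x+e_i)=(x_i+1)(1+v_i(x)),\qquad x\in\mathbb Z_+^p,$$
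and put $[v]^2=\sum(x_i+1)v_i(x)^2$. Since $p_\sigma(x+e_i)/\sigma_i=p_\sigma(x)/(x_i+1)$,
$$R(\delta,\sigma)=\sum_i\Big\{\sigma_ie^{-\sigma_i}+E_\sigma\frac{(d_i(X)-\sigma_i)^2}{X_i+1}\Big\}.\tag{3}$$
This formula also defines the risk on the faces. It is lower semicontinuous in $\sigma$, and continuous if $v$ has polynomial growth. In that case it gives the usual unbiased risk estimate:
$$R(\delta,\sigma)=p+E_\sigma\mathcal Dv(X),\qquad \mathcal Dv(x)=\sum_i\big\{(x_i+1)(v_i(x)^2+2v_i(x))-2x_iv_i(x-e_i)\big\}.\tag{4}$$

A measure $P$ has marginal $\pi_P(x)=\int p_\sigma(x)P(d\sigma)$. Where $\pi_P(x)>0$, its Bayes rule is
$$d_i^P(x)=E_P(\sigma_i\mid X=x),\qquad v_i^P=\nabla_i\pi_P/\pi_P.\tag{5}$$
Let $R_P$ be the risk function of this rule. For a probability measure, the Bayes risk is $p-\sum_x\pi_P[v^P]^2$ (JM, Lemma 10).

By the minimax theorem, a compact set $S$ carries a least favorable prior $P$. Every minimax estimator satisfies (5) where $\pi_P>0$, and its risk equals $\rho(S)$ $P$-almost everywhere. Johnstone and MacGibbon (1992) proved, for bounded domains $S$, that
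$$\rho(S)\ge\frac{p^2}{p+\lambda(\tau^{-1}S)}\ge p-\lambda(\tau^{-1}S).\tag{6}$$

POISSON AND GAMMA AVERAGES. – We use the differentiation formula and the Poisson Poincaré inequality (Klaassen, 1985, and tensorisation):
$$\frac{\partial}{\partial\sigma_i}E_\sigma F=E_\sigma\nabla_iF,\qquad \operatorname{Var}_\sigma F\le\sum_i\sigma_iE_\sigma(\nabla_iF)^2.\tag{7}$$
As a function of $\sigma$, $p_\sigma(x)$ is a product of Gamma densities with means and variances $x_i+1$. Put
$$y_i=(\sigma_i-x_i-1)/\sqrt{x_i+1}.$$
In one coordinate, with $s=t/\sqrt{x+1}$ and $|t|\le1/2$,
$$e^{ty}p_\sigma(x)=\Big(\frac{e^{-s}}{1-s}\Big)^{x+1}(1-s)\,p_{(1-s)\sigma}(x),$$
and the first factor is at most $e^{t^2}$. Hence, uniformly in $x$,
$$\sup_\sigma e^{|y|/2}p_\sigma(x)+\int e^{|y|/2}p_\sigma(x)\,d\sigma\le C.\tag{8}$$
So when $\sigma$ or $x$ is $O(m)$, the event $|y|>m^\epsilon$ contributes negligibly to averages of polynomially bounded quantities. In particular, let $F\ge0$ be bounded by a power of $m+|x|$, let $V\Subset U$, and let $0\le c\le1$. Then
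$$\langle F\rangle_V\prec\int_UE_{m\tau}F\,d\tau,\qquad \int_V(m\tau_i)^cE_{m\tau}F\,d\tau\prec\langle(x_i+1)^cF\rangle_U.\tag{9}$$

SMOOTH PRIORS. – Call a family $q=q_m$ of smooth functions on $\mathbb R^p_+$ *regular* if, as $m\to\infty$, it is bounded below by a positive constant and bounded in $C^k(\mathbb R^p_+)$ for every $k$. We associate with it the measure $Q(d\sigma)=q(\sigma/m)\,d\sigma$.

**LEMMA 1.** – *Let $q$ be regular. Then $\pi_Q$ is bounded above and away from zero, and $v^Q=O(1/m)$. Uniformly for bounded $x/m$ and $\tau$,*
$$\pi_Q(x)=q(x/m)+O(1/m),\qquad mv_i^Q(x)=D_i\log q(x/m)+O(1/m),$$
$$m\{R_Q(m\tau)-p\}=q^{-1/2}\Delta q^{1/2}(\tau)+O(m^{-1/2}).$$
*The left side of the last formula is bounded in every $C^k$ on bounded sets.*

*Proof.* – Integration by parts gives
$$\nabla^\alpha\pi_Q(x)=m^{-|\alpha|}\int(D^\alpha q)(\sigma/m)\,p_\sigma(x+\alpha)\,d\sigma.\tag{10}$$
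Thus $\nabla^\alpha v^Q=O(m^{-1-|\alpha|})$ everywhere. For bounded $x/m$, Taylor's formula gives $m^{|\alpha|}\nabla^\alpha\pi_Q(x)=D^\alpha q(x/m)+O(1/m)$. Now write
$$\mathcal Dv=[v]^2+2\sum_i\{v_i(x)+x_i\nabla_iv_i(x-e_i)\}.$$
With $\ell=\log q$, we obtain
$$m\mathcal Dv^Q(x)=\sum_i\{\tau_i(D_i\ell)^2+2D_i\ell+2\tau_iD_i^2\ell\}\Big|_{\tau=x/m}+O(1/m).$$
The sum equals $q^{-1/2}\Delta q^{1/2}$. The product rule for differences also gives $\nabla^\alpha(m\mathcal Dv^Q)=O(m^{-|\alpha|}(1+|x|/m))$. Apply (4) and (7). ∎

**LEMMA 2.** – *Let $g_m$ be locally bounded in every $C^k$ on an open subset of $\mathbb R^{2p}$. Suppose that $\int g_m\varphi\prec m^{-a}$, uniformly over $\varphi$ with $\|\varphi\|_{C^2}\le1$ supported in any fixed compact subset. Then $\|g_m\|_{C^k}\prec m^{-a}$ locally, for every $k$.*

*Proof.* – Let $\varphi$ be a smooth kernel of integral one and width $m^{-\epsilon}$, whose moments of orders $1,\dots,n$ vanish. Then $\partial^\alpha g_m=g_m*\partial^\alpha\varphi+O(m^{-n\epsilon})$. The first term is $\prec m^{(2p+|\alpha|+2)\epsilon-a}$. Take $\epsilon$ small and then $n$ large. ∎

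## 3. MAIN ASYMPTOTIC RESULTS AND OUTLINE OF PROOFS

Let $P_m$ be a least favorable probability measure on $m\bar T$, with marginal $\pi_m$, and let $\delta_m$ be minimax. For large $m$, $\pi_m$ is everywhere positive (Lemma 9), so $\delta_m$ is unique.

**THEOREM 3.** – *Let $T$ be as in Definition* (i). *Fix a compact set $K\subset T$ and $N>0$. There is a regular family $q_m$, with $\|q_m-f_0\|_{C^k}\prec m^{-1/4}$ near $K$ for every $k$, such that the following hold uniformly for $x,\sigma\in mK$.*

(i) *The least favorable marginal satisfies*
$$m^p\pi_m(x)=\int p_\sigma(x)\,q_m(\sigma/m)\,d\sigma+O(m^{-N}).$$

(ii) *$\delta_m(x)$ differs by $O(m^{-N})$ from the Bayes rule for $q_m(\sigma/m)\,d\sigma$. Moreover, for every $\epsilon>0$,*
$$\delta_{m,i}(x)=x_i\big\{1+m^{-1}D_i\log f_0(x/m)+O(m^{-5/4+\epsilon})\big\}.$$

(iii) $0\le\rho(mT)-R(\delta_m,\sigma)=O(m^{-N})$.

The set $K$ may meet the faces of the orthant. We do not claim that the exponents $1/4$ and $5/4$ are optimal.

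**COROLLARY 4.** – *If also $0\in T$, then $\delta_m(x)\to x$ for every $x$. Without any rescaling of $\sigma$, the measures $m^pP_m$ converge vaguely to $f_0(0)\,d\sigma$.*

*Proof.* – The first claim follows from (ii). By (i), the moments $x!\,m^p\pi_m(x)$ of $e^{-|\sigma|}m^pP_m(d\sigma)$ tend to $x!\,f_0(0)$. These are the moments of $f_0(0)e^{-|\sigma|}d\sigma$, which is determined by them. ∎

*Example.* – For the simplex $T=\{|\tau|<1\}$,
$$f_0(\tau)=c\,|\tau|^{1-p}J_{p-1}^2(j\sqrt{|\tau|}),$$
where $j$ is the first positive zero of the Bessel function $J_{p-1}$. So, for fixed $x$,
$$\delta_m(x)=\Big(1-\frac{j^2}{2pm}+o(1/m)\Big)x.$$
Corollary 7 of JM states that their second order minimax rule for the simplex tends to a Clevenson–Zidek type estimator. That statement needs correction. The singular logarithmic derivative of $|\tau|^{1-p}$ is cancelled by that of the Bessel factor, and their rule also tends to $x$. The next theorem shows that $\delta_{CZ}$ is nevertheless the limit of other second order minimax rules.

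**THEOREM 5.** – *Let $p\ge2$, and let $T$ be as in Definition* (i) *with $0\in T$. An estimator $\delta$ is the pointwise limit of estimators $\tilde\delta_m$ satisfying*
$$\sup_{mT}R(\tilde\delta_m,\cdot)=\rho(mT)+o(1/m)$$
*if and only if it is minimax on $\mathbb R^p_+$, that is, $R(\delta,\cdot)\le p$.*

**THEOREM 6.** – *Let $p\ge3$. There are connected compact sets $S_1\subset S_2\subset\cdots$, with $S_n\supset[0,n]^p$, whose exact minimax estimators satisfy $\delta_{S_n,1}(e_1)\to0$. Thus they do not converge to $x$.*

The construction uses the fact that prior mass on a coordinate axis contributes nothing to the marginal off that axis. For $p=1$ there is no such example, because $X$ is the only minimax estimator on $\mathbb R_+$. We have not decided the case $p=2$. Theorems 5 and 6 are proved in Section 6.

*Proof of Theorem 3.* – From now on $P=m^pP_m$ and $\kappa=p-\rho(mT)$. By (6), $0\le\kappa\le\lambda/m$. For a regular family $q$, put $w=v^P-v^Q$, and define the *slack* and the *residual* by
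$$\mu(\tau)=m\{\rho(mT)-R_P(m\tau)\},\qquad \xi(\tau)=m\{R_Q(m\tau)-\rho(mT)\}.$$
Then $\mu\ge0$ on $\bar T$, and $\mu(\sigma/m)=0$ for $P$-almost all $\sigma$. By (3), with $\sigma=m\tau$,
$$-\mu(\tau)-\xi(\tau)=m\,E_\sigma\Big\{[w]^2+2\sum_iw_i(X)\,(d_i^Q(X)-\sigma_i)\Big\}.\tag{11}$$
Since $\pi_P\le m^p$ and $0\le d_i^P\le Cm$, all these quantities are polynomially bounded. We measure the error by
$$H(V)=\big\langle(\sqrt{\pi_P}-\sqrt{\pi_Q})^2\big\rangle_V,\qquad G(V)=m\big\langle(\pi_P+\pi_Q)[w]^2\big\rangle_V,\qquad M(V)=\int_V\mu\,d\tau .$$
For open $U\Subset T$ and $a\ge1/4$, say that $q$ satisfies $\mathbf A(a,U)$ if it is regular and, locally in $U$ and for every $k$,
$$\|q-f_0\|_{C^k}\prec m^{-1/4},\qquad\|\xi\|_{C^k}\prec m^{-a},\qquad H\prec m^{-2a}.$$

Lemma 9 provides a family satisfying $\mathbf A(1/4,U)$. Proposition 11 raises $a$ by a fixed positive amount, at the cost of an arbitrarily small shrinkage of $U$. After finitely many steps, $\mathbf A(a,U)$ holds with $U\supset K$ and $a$ as large as we wish.

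A single term of $H$ is bounded by the whole sum, so $\pi_P-\pi_Q\prec m^{p/2-a}$, locally uniformly in $U$. This gives (i). Since $\pi_Q$ is bounded below, (5) gives the same bound for $w$. Part (ii) follows, using Lemma 1 for the explicit formula. Finally, (11) and $\xi\prec m^{-a}$ give (iii). ∎

## 4. AN ENERGY INEQUALITY FOR LEAST FAVORABLE PRIORS

The least favorable prior may be singular, so $\nu=P-Q$ need not be small. The next lemma shows that its local moments are small whenever its marginal $\pi_\nu=\pi_P-\pi_Q$ is. The proof uses an interpolation of Landau–Kolmogorov type. Put
$$B_\alpha(x)=\int y^\alpha p_\sigma(x)\,\nu(d\sigma).$$

**LEMMA 7.** – *Let $q$ be regular and $\alpha$ a multi-index. Then $B_\alpha\prec\pi_P+\pi_Q$ uniformly in $x$, and for $V\Subset U\Subset T$,*
$$\big\langle B_\alpha^2/(\pi_P+\pi_Q)\big\rangle_V\prec H(U).$$

*Proof.* – The first claim follows from (8) on splitting the integral at $|y|=m^\epsilon$.

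For the second, fix $x\in mV$ and $0<\epsilon<1/2$. For $t\in[0,1/10]^p$, put $s_i=t_i/\sqrt{x_i+1}$ and
$$\Lambda(t)=\int e^{t\cdot y}p_\sigma(x)\,\nu(d\sigma).$$
Expanding $e^{s\cdot\sigma}$ gives the exact formula
$$\Lambda(t)=\prod_i\Big(\frac{e^{-s_i}}{1-s_i}\Big)^{x_i+1}\sum_{j\in\mathbb Z^p_+}\pi_\nu(x+j)\prod_ib_i(j_i),\qquad b_i(j)=\binom{x_i+j}{j}s_i^j(1-s_i)^{x_i+1}.$$
The prefactor is bounded. Each $b_i$ is a negative binomial law, and its generating function shows that $\sum_jb_i(j)e^{j/\sqrt{x_i+1}}\le C$. So terms in which some $j_i>m^\epsilon\sqrt{x_i+1}$ are negligible. The Beta integral gives
$$\int_0^1b_i(j)\,ds_i=\frac{x_i+1}{(x_i+j+1)(x_i+j+2)}\le\frac1{x_i+1}.$$
Therefore, up to a negligible term,
$$\int_{[0,1/10]^p}|\Lambda|\,dt\le C\sum_zk(x,z)\,|\pi_\nu(z)|,\qquad k(x,z)=\prod_i\frac{\mathbf 1\{0\le z_i-x_i\le m^\epsilon\sqrt{x_i+1}\}}{\sqrt{x_i+1}}.$$
The row sums of $k$ are at most $(2m^\epsilon)^p$. So are its column sums, because $0\le\sqrt{z_i+1}-\sqrt{x_i+1}\le m^\epsilon/2$ on its support.

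By (8), the derivatives of $\Lambda$ of order $n$ are at most $C_nm^p$. Taylor's formula on $[0,h]^p$ and the equivalence of norms on polynomials of degree less than $n$ give
$$|B_\alpha(x)|=|\partial^\alpha\Lambda(0)|\le C_n\Big(h^{-|\alpha|-p}\int_{[0,h]^p}|\Lambda|+h^{n-|\alpha|}m^p\Big).$$
Take $h=m^{-\epsilon}$ and $n$ large. Up to a negligible term,
$$|B_\alpha(x)|\le m^{C_\alpha\epsilon}\sum_zk_0(x,z)|\pi_\nu(z)|,\tag{12}$$
where $k_0=(2m^\epsilon)^{-p}k$ is doubly substochastic. For large $m$, only $z\in mU$ occur.

The function $\Psi(t)=t^2/(1+|t|)$ is convex, and $\Psi(At)\le A^2\Psi(t)$ for $A\ge1$. Since $\pi_Q$ is bounded, $\Psi(\pi_\nu)\le C(\sqrt{\pi_P}-\sqrt{\pi_Q})^2$. Jensen's inequality in (12), with $\epsilon$ arbitrary, yields $\langle\Psi(B_\alpha)\rangle_V\prec H(U)$. Finally, $1+|B_\alpha|\prec\pi_P+\pi_Q$, because $\pi_Q$ is bounded below. ∎

**PROPOSITION 8.** – *If $q$ satisfies $\mathbf A(a,U)$, then $G+M\prec m^{-2a}$ locally in $U$.*

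*Proof.* – Take $V\Subset V'\Subset V''\Subset U$. Let $\zeta\ge0$ be smooth, compactly supported in $V'$, and equal to one near $\bar V$. Integrate (11) against $m^{-p}\zeta(\sigma/m)\,\nu(d\sigma)$. Since $\mu$ vanishes $P$-almost everywhere, we obtain
$$\int\zeta\mu q\,d\tau-m^{-p}\!\int(\zeta\xi)(\sigma/m)\,d\nu=m^{1-p}\sum_x\int\zeta(\sigma/m)\Big\{[w]^2+2\sum_iw_i(d_i^Q-\sigma_i)\Big\}p_\sigma(x)\,d\nu.\tag{13}$$
Terms with $x\notin mV'$ are negligible. For $x\in mV'$, put $\bar x_i=(x_i+1)/m$. Then
$$\zeta(\sigma/m)=\zeta(\bar x)+m^{-1/2}\sum_{1\le|\alpha|<n}c_\alpha(x)y^\alpha+O(m^{-n/2}|y|^n),\tag{14}$$
with bounded coefficients $c_\alpha$. By (8), the remainder contributes $O(m^{C-n/2})$ to (13), where $C$ does not depend on $n$.

By (5),
$$\int(d_i^Q-\sigma_i)\,p_\sigma(x)\,d\nu=-(x_i+1)w_i\pi_P.$$
So the first term of (14) contributes
$$-m\big\langle\zeta(\bar x)(\pi_P+\pi_Q)[w]^2\big\rangle_{V'}\le-G(V).$$
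Next, $d_i^Q-\sigma_i=\sqrt{x_i+1}\,(\sqrt{x_i+1}\,v_i^Q-y_i)$, and $\sqrt{x_i+1}\,v^Q_i$ is bounded. By Lemma 7 and the Cauchy–Schwarz inequality, the middle term of (14) contributes at most
$$Cm^{1/2}\sum_{|\alpha|\le n}\big\langle([w]^2+[w])\,|B_\alpha|\big\rangle_{V'}\prec m^{-1/2}G(V'')+G(V'')^{1/2}H(V'')^{1/2}.$$

For the term containing $\xi$, insert $1=\sum_xp_\sigma(x)$ and expand $\zeta\xi$ as in (14). Its coefficients are $\prec m^{-a}$. Since $\langle\pi_P+\pi_Q\rangle_{V'}\le C$, Lemma 7 gives $\langle|B_\alpha|\rangle_{V'}\prec H(V'')^{1/2}$. This term is therefore $\prec m^{-2a}$.

As $\mu\ge0$ and $q$ is bounded below, (13) now yields
$$G(V)+M(V)\prec m^{-1/2}G(V'')+m^{-a}G(V'')^{1/2}+m^{-2a}.$$
Suppose that $G\prec m^{c-2a}$ locally in $U$, with $c\ge0$. This is true for some $c$. Then the same bound holds for $G+M$ with $c$ replaced by $\max(c-1/2,\,c/2)$. Finitely many repetitions make $c$ arbitrarily small. ∎

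## 5. LINEARISATION AND IMPROVEMENT OF THE APPROXIMATION

The iteration starts from a quantitative form of the convergence proved in JM. This is the only step that uses the Lipschitz assumption.

**LEMMA 9.** – *We have $\lambda-m\kappa\prec m^{-1/2}$, and $\pi_m>0$ everywhere for large $m$. For each open $U\Subset T$, some family $q$ satisfies $\mathbf A(1/4,U)$.*

Given a regular family $q$, define
$$\theta=\sqrt{\pi_P/\pi_Q}-1,\qquad W(\tau)=E_{m\tau}\theta(X),\qquad\mathcal L=\Delta+\operatorname{grad}\log f_0\cdot\operatorname{grad}.$$
The operator $\mathcal L$ is symmetric with respect to $f_0\,d\omega$. It is uniformly elliptic with smooth coefficients on compact subsets of $\Omega$, including points above the faces of the orthant.

**LEMMA 10.** – *Let $q$ be regular and $a\ge1/4$. Suppose that, locally in $U$, $\|q-f_0\|_{C^1}\prec m^{-1/4}$ and $H+G+M\prec m^{-2a}$. Then*
$$\mathcal LW=-\xi+Z_0+\operatorname{div}Z_1\quad\text{on }\tau^{-1}(U),\tag{15}$$
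*where $Z_0$ and $Z_1$ are smooth and, locally,*
$$\|Z_0\|_1+\|Z_1\|_1\prec m^{-a-1/4},\qquad\|W\|_2+\|\operatorname{grad}W\|_2\prec m^{-a},\qquad\int\operatorname{Var}_{m\tau}\theta\,d\tau\prec m^{-1-2a}.$$

**PROPOSITION 11.** – *Let $\gamma=1/(4p+4)$ and $U'\Subset U$. If $q$ satisfies $\mathbf A(a,U)$, then some family $q'$ satisfies $\mathbf A(a+\gamma,U')$.*

## 6. PROOFS

*Proof of Lemma 9.* – Write $v=v^P$, and set $v=0$ where $\pi_P=0$. Then $\nabla_i\pi_P=\pi_Pv_i$ everywhere. Define $\psi\ge0$ by $\psi(\tau)^2=E_{m\tau}\pi_P(X)$, so that $\int\psi^2=1$. By (7) and Cauchy–Schwarz, $4(D_i\psi)^2\le m^2E_{m\tau}(\pi_Pv_i^2)$. Hence
$$\int|\operatorname{grad}\psi|^2\le m^{1-p}\sum_x\pi_P[v]^2=m\kappa\le\lambda.$$

Let $\eta=m^{-1/2+\epsilon}$, and let $\Omega^\eta$ be the $\eta$-neighbourhood of $\Omega$. The density $\psi^2$ is obtained by drawing $\sigma$ from $P_m$, then $X$, then Gamma variables with means $X_i+1$, and dividing by $m$. Since $|\sqrt{\sigma_i}-\sqrt{x_i+1}|\le|y_i|$, (8) shows that its mass outside $\Omega^\eta$ is negligible. Multiplication by a cutoff gives $\psi_1\ge0$, supported in $\Omega^{2\eta}$, such that $\|\psi-\psi_1\|_2$ is negligible and $\|\operatorname{grad}\psi_1\|_2^2\le m\kappa+O(\eta)$.

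Because $\partial\Omega$ is Lipschitz, there is a smooth compactly supported vector field $\mathbf n$ such that $\Phi=\mathrm{id}+\eta\mathbf n$ maps the closure of $\Omega^{2\eta}$ into $\Omega$ for small $\eta$. To obtain it, combine the axes of the local interior cones by a partition of unity and multiply by a large constant. Then $\psi_2=\psi_1\circ\Phi^{-1}$ belongs to $W_0^{1,2}(\Omega)$, and
$$\|\psi_2-\psi\|_2=O(\eta),\qquad\|\operatorname{grad}\psi_2\|_2^2\le m\kappa+O(\eta).$$
The Rayleigh principle gives $\lambda\le m\kappa+O(\eta)$. The principal eigenvalue is simple and $\psi_2\ge0$, so the spectral gap gives $\|\psi_2-u\|_2^2=O(\eta)$. As $\epsilon$ is arbitrary,
$$\lambda-m\kappa\prec m^{-1/2},\qquad\|\psi-u\|_2^2\prec m^{-1/2}.$$

Now $E_{m\tau}(\sqrt{\pi_P}-\psi(\tau))^2\le2\operatorname{Var}_{m\tau}\sqrt{\pi_P}$, and $(\nabla_i\sqrt{\pi_P})^2\le\pi_Pv_i^2$. By (7),
$$\int E_{m\tau}\big(\sqrt{\pi_P(X)}-\psi(\tau)\big)^2d\tau\le2\kappa.$$
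Take $q=\chi f_0+1-\chi$, where $0\le\chi\le1$ is smooth, compactly supported in $T$, and equal to one on $U$. Locally in $U$, Lemma 1 gives $\sqrt{\pi_Q(X)}-u(\tau)\prec m^{-1/2}$ outside a negligible event. Thus $H\prec m^{-1/2}$ locally, by (9).

In particular, $\pi_P(x)>0$ for some $x$ with all coordinates positive. So $P$ charges the open orthant, and $\pi_P>0$ everywhere. Finally, Lemma 1 gives $\xi=m\kappa-\lambda+O(m^{-1/2})$ on $U$, and Lemma 2 extends the bound $\xi\prec m^{-1/2}$ to all derivatives. ∎

*Proof of Lemma 10.* – All estimates are local in $U$, and (9) is used to pass between sums and integrals. Put $F=\pi_P/\pi_Q$. The hypotheses give
$$\langle\theta^2\rangle\prec m^{-2a},\qquad\langle(1+F)[w]^2\rangle\prec m^{-1-2a}.\tag{16}$$
By (5), $F(x+e_i)/F(x)=1+\tilde w_i$, where $\tilde w_i=w_i/(1+v_i^Q)=w_i(1+O(1/m))$. Hence
$$\nabla_i\theta=\sqrt F\,\big(\sqrt{1+\tilde w_i}-1\big),\qquad(\nabla_i\theta)^2\le CFw_i^2.$$
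The stated bounds on $W$, $\operatorname{grad}W$ and $\operatorname{Var}\theta$ now follow from (7) and (16).

For $t\ge-1$ we have $|2(\sqrt{1+t}-1)-t|\le t^2$. Thus $w_i=2\nabla_i\theta+r_i$, where
$$|r_i|\le C\big(m^{-1}|w_i|+|\theta w_i|+\sqrt F\,w_i^2\big).$$
By (16), and since $a\ge1/4$,
$$m^{1/2}\big\langle\sqrt{x_i+1}\,|r_i|\big\rangle\prec m^{-1-a}+m^{-2a}\prec m^{-a-1/4}.\tag{17}$$
Let $\omega^{(i)}=(\omega_{2i-1},\omega_{2i})$, and let $Y$ be the vector field with planar components $m\,\omega^{(i)}E_{m\tau}w_i$. The planar components of $\operatorname{grad}W$ are $2m\,\omega^{(i)}E_{m\tau}\nabla_i\theta$. So (17) gives
$$\|Y-\operatorname{grad}W\|_1\prec m^{-a-1/4}.\tag{18}$$

Since $d_i^Q=(x_i+1)(1+v_i^Q)$, equation (11) reads
$$-\mu-\xi=mE_\sigma[w]^2+2\sum_iE_\sigma\{(X_i+1)\,mv_i^Q\,w_i\}+2m\sum_iE_\sigma\{(X_i+1-\sigma_i)w_i\}.$$
Both $\mu$ and the first term on the right are $\prec m^{-2a}$ in $L^1$. The last term equals
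$$2m\sum_iD_i(\tau_iE_{m\tau}w_i)=\operatorname{div}Y.$$
We compare the middle term with
$$Y\cdot\operatorname{grad}\log f_0=2\sum_i\sigma_iD_i\log f_0(\tau)\,E_\sigma w_i.$$
Outside a negligible event, Lemma 1 and (8) give
$$mv_i^Q(X)-D_i\log f_0(\tau)\prec m^{-1/4},\qquad X_i+1-\sigma_i\prec\sqrt{X_i+1}.$$
So the two expressions differ by $\prec m^{1/4}E_\sigma[w]$. By (16), this is $\prec m^{-a-1/4}$ in $L^1$. Substituting (18) proves (15). ∎

*Proof of Proposition 11.* – By Proposition 8, Lemma 10 applies to $q$. Choose $U'\Subset V\Subset U$, and a smooth rotation invariant open set $\Omega'$ with $\tau^{-1}(V)\Subset\Omega'\Subset\tau^{-1}(U)$. Let $h$ solve
$$\mathcal Lh=-\xi\ \text{ in }\Omega',\qquad h=W\ \text{ on }\partial\Omega'.$$
By uniqueness, $h$ is a function of $\tau$.

We use two standard estimates (Gilbarg and Trudinger, 1983, Chapters 6 and 9). First, if $\mathcal Lz=g$ in $\Omega'$ and $z=0$ on $\partial\Omega'$, then $\|z\|_{C^1}\le C\|g\|_\infty$. Second, on compact subsets of $\Omega'$,
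$$\|h\|_{C^k}\le C\big(\|h\|_{L^1(\Omega')}+\|\mathcal Lh\|_{C^k(\Omega')}\big).$$
By symmetry of $\mathcal L$ and (15),
$$\int_{\Omega'}(W-h)\,g\,f_0=\int_{\Omega'}\{Z_0zf_0-Z_1\cdot\operatorname{grad}(zf_0)\}.$$
The first estimate therefore gives $\|W-h\|_{L^1(\Omega')}\prec m^{-a-1/4}$. The second then gives $\|h\|_{C^k}\prec m^{-a}$ locally in $\Omega'$, for every $k$.

The inequality of Nash (1958) in $\mathbb R^{2p}$ states that
$$\|g\|_2\le C\|\operatorname{grad}g\|_2^{p/(p+1)}\|g\|_1^{1/(p+1)}.$$
Applied to $W-h$ times a cutoff, it yields $\|W-h\|_2\prec m^{-a-\gamma}$ locally. Also $h(X/m)-h(\tau)\prec m^{-a-1/2}$ outside a negligible event. With the variance bound of Lemma 10 and (9), we obtain
$$\big\langle(\theta(x)-h(x/m))^2\big\rangle\prec m^{-2a-2\gamma}\quad\text{locally in }V.\tag{19}$$

Let $\chi$ be smooth, compactly supported in $V$, and equal to one on $U'$. Put
$$q'=q\,(1+\chi h)^2,$$
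and mark the quantities associated with $q'$ by primes. The family $q'$ is regular, and $\|q'-q\|_{C^k}\prec m^{-a}$. Hence $\|q'-f_0\|_{C^k}\prec m^{-1/4}$ locally in $U'$.

The ratio $\pi_{Q'}/\pi_Q$ is the posterior mean of $(1+\chi h)^2(\sigma/m)$ under $Q$. So, locally in $U'$,
$$\sqrt{\pi_{Q'}(x)}-\sqrt{\pi_Q(x)}\,(1+h(x/m))\prec m^{-a-1/2}.$$
Together with (19), this gives $H'\prec m^{-2a-2\gamma}$.

It remains to bound $\xi'$. By (10), $v^{Q'}-v^Q\prec m^{-1-a}$, so $G'\prec m^{-2a}$ locally in $U'$. The slack does not depend on $q$. Thus Lemma 10 applies to $q'$ with the same $a$, and
$$\xi'=-\mathcal LW'+Z_0'+\operatorname{div}Z_1'.$$
The bound on $H'$ gives $\|W'\|_1\prec m^{-a-\gamma}$ locally. So $\xi'$ satisfies the integral hypothesis of Lemma 2 with exponent $a+\gamma$. By Lemma 1 it is bounded in every $C^k$. Hence $\|\xi'\|_{C^k}\prec m^{-a-\gamma}$ locally in $U'$. ∎

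*Proof of Theorem 5.* – The sets $mT$ exhaust $\mathbb R^p_+$, and $\rho(mT)\le p$. So necessity follows from Fatou's lemma in (3).

Conversely, suppose $R(\delta,\cdot)\le p$. We join $\delta$ to $\delta_m$ by a logarithmic cutoff, as in Blyth-type admissibility arguments, and cover the cost with a small share of $\delta_{CZ}$. That rule has $v_i=-(p-1)/(|x|+p)$, so $\mathcal Dv\le-(p-1)^2/(|x|+p)$. By Jensen's inequality,
$$R(\delta_{CZ},\sigma)\le p-(p-1)^2/(|\sigma|+p).\tag{20}$$
Let $\varepsilon=(\log m)^{-1/2}$. Let $t(n)$ equal $1-\varepsilon$ for $1+n\le m^{1/4}$, equal $\varepsilon$ for $1+n\ge m^{1/2}$, and be linear in $\log(1+n)$ in between. Define
$$\delta^\circ(x)=t(|x|)\,\delta(x)+(1-t(|x|))\,\delta_m(x),\qquad\tilde\delta_m=(1-\varepsilon)\delta^\circ+\varepsilon\delta_{CZ}.$$
By Corollary 4, $\tilde\delta_m\to\delta$ pointwise.

By lower semicontinuity, it suffices to bound the risk at $\sigma\in mT$ with positive coordinates. Let $\ell_1,\ell_2$ be the losses of $\delta,\delta_m$ at $\sigma$. Put $t=t(|X|)$ and $t_0=t(|\sigma|)$. The triangle and Cauchy–Schwarz inequalities give
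$$L(\delta^\circ,\sigma)\le\big(t\sqrt{\ell_1}+(1-t)\sqrt{\ell_2}\big)^2\le\Big(1+\frac{(t-t_0)^2}{t_0(1-t_0)}\Big)\big(t_0\ell_1+(1-t_0)\ell_2\big).\tag{21}$$
We claim that
$$E_\sigma(t-t_0)^2\ell_j\le\frac{C}{(1+|\sigma|)\log^2m},\qquad j=1,2.\tag{22}$$
Put $b=\sqrt{1+|\sigma|}$ and $z=(|X|-|\sigma|)/b$. Treating separately the cases $1+|X|\ge b^2/2$ and $1+|X|<b^2/2$, we find
$$|t-t_0|\le C(1+z^2)/(b\log m).$$
For $s=\pm1/(2b)$, we have $L(d,\sigma)\le3L(d,(1+s)\sigma)+1$. The two likelihood ratios
$$p_{(1+s)\sigma}(X)/p_\sigma(X)=(1+s)^{|X|}e^{-s|\sigma|}$$
have sum at least $ce^{|z|/3}$. Hence $E_\sigma e^{|z|/3}\ell_j\le C$ whenever the estimator has risk at most $p$ at both points $(1+s)\sigma$.

This proves (22) for $j=1$, and for $j=2$ when $|\sigma|\le m^{3/4}$. When $|\sigma|>m^{3/4}$, we have $t=t_0$ unless $|X|<\sqrt m$. That event contributes negligibly, by the shift used in (3) and the bound $0\le\delta_{m,i}\le Cm$. So (22) holds in all cases.

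By (21) and (22),
$$R(\delta^\circ,\sigma)\le p-(1-t_0)\kappa+C\varepsilon^3/(1+|\sigma|).$$
Convexity and (20) then give, for large $m$,
$$R(\tilde\delta_m,\sigma)\le p-(1-\varepsilon)(1-t_0)\kappa-c\,\varepsilon/(1+|\sigma|).$$
If $1+|\sigma|\le\sqrt m$, then $c\,\varepsilon/(1+|\sigma|)$ exceeds $\kappa$. Otherwise $t_0=\varepsilon$. In both cases the risk is at most $\rho(mT)+2\varepsilon\kappa=\rho(mT)+o(1/m)$. ∎

*Proof of Theorem 6.* – Put $k=p-1\ge2$, and write $\sigma=(\sigma',\sigma_p)$ and $x=(x',x_p)$. Fix $n$. For large $b$, let $S$ be the union of a cube, a segment and a box:
$$S^0=[0,n]^p,\qquad S^1=\{0\}^k\times[0,2b],\qquad S^2=[0,\sqrt b]^k\times[b,2b].$$
This set is compact and connected. We show that its minimax estimators satisfy $\delta_1(e_1)\to0$ as $b\to\infty$. The theorem then follows by choosing the pairs $(n,b)$ inductively, with each cube containing the preceding set.

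In this proof $P$ is a least favorable probability measure on $S$, $\pi$ is its marginal, and $\kappa=p-\rho(S)\ge0$. Constants may depend on $n$. The set $\tau^{-1}(S^2)$ contains balls whose radii tend to infinity, so $\kappa\to0$ by (6). By (5), every minimax estimator has
$$\delta_1(e_1)=\pi(e_1)/\pi(0).$$
Truncation does not increase the loss, so we may work with a minimax estimator $\delta$ taking values in $[0,2b]^p$.

*Lower bound for $\pi(0)$.* Let $a_j=\pi(0,j)$. Then
$$\sum_ja_j=\int e^{-|\sigma'|}dP\ge e^{-k\sqrt b},\qquad\sum_{j>3b}a_j\le e^{-cb}.$$
So $a_j\ge e^{-C\sqrt b}$ for some $j\le3b$.

For $j\le2b$, the risk at $\sigma=(0,j)\in S^1$ is at most $p$. Keep only the term $x=(0,j)$ in (3). Its probability is at least $c/\sqrt{j+1}$, so
$$d_p(0,j)\le j+C(j+1)^{3/4}.$$
For $j>2b$ this inequality is trivial. By (5), $a_{j+1}\le a_j(1+C(j+1)^{-1/4})$. Therefore
$$\pi(0)\ge\exp(-Cb^{3/4}).\tag{23}$$

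*Upper bound for $\pi(e_1)$.* Define a competitor $\tilde\delta$ by changing $v(x)$ only where $x'\ne0$ and $x_p\le b/2$. There we put
$$\tilde v_i(x)=-\frac2{|x'|+k}\quad(i\le k),\qquad\tilde v_p(x)=0.$$
Let $x_p\le b/2$ and $j=|x'|$. We evaluate (4) in three cases.

- If $j=0$, then $\mathcal D\tilde v(x)=\mathcal Dv(x)$.
- If $j=1$, then $\mathcal D\tilde v(x)\le4/(k+1)-2\le-2/3$, because $v_i\ge-1$.
- If $j\ge2$, then $\mathcal D\tilde v(x)=\dfrac4{j+k}-\dfrac{4(k-1)}{j+k-1}<0$.

For $\sigma\in S^0$, the event $X_p>b/2$ contributes $O(e^{-b})$ to (4). Since $(0,\sigma_p)\in S$, it follows that
$$\begin{aligned}R(\tilde\delta,\sigma)-p&\le e^{-|\sigma'|}\{R(\delta,(0,\sigma_p))-p\}-\tfrac23|\sigma'|e^{-|\sigma'|}+O(e^{-b})\\&\le-\kappa+\big(\kappa-\tfrac23e^{-kn}\big)|\sigma'|+O(e^{-b}).\end{aligned}$$
For large $b$ we have $\kappa\le\frac13e^{-kn}$. Thus, on $S^0$,
$$R(\tilde\delta,\sigma)\le\rho(S)-\tfrac13e^{-kn}|\sigma'|+O(e^{-b}).$$
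By (3), the risks of $\tilde\delta$ and $\delta$ agree on $S^1$. They differ by $O(e^{-cb})$ on $S^2$, where the event $X_p\le b/2$ is exponentially unlikely.

The Bayes risk of $P$ is $\rho(S)$, so $\int R(\tilde\delta,\sigma)\,dP\ge\rho(S)$. This forces $\int_{S^0}|\sigma'|\,dP=O(e^{-cb})$. Consequently
$$\pi(e_1)=\int\sigma_1e^{-|\sigma|}dP\le\int_{S^0}\sigma_1\,dP+\sqrt b\,e^{-b}=O(e^{-cb}).$$
Comparison with (23) shows that $\delta_1(e_1)\to0$. ∎
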